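# A SHORT PROOF OF THE ASYMPTOTICS OF REGRESSION QUANTILES WITH ERRORS-IN-VARIABLES, IN CORRECTED FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ioannides and Matzner-Lober stated the asymptotic behaviour, at a fixed value of the covariate, of deconvoluting kernel estimators of conditional distributions and quantiles under ordinary smooth noise. Their statements are false as printed. We correct them and derive all the corrected statements from one elementary maximal inequality. No condition on derivatives of characteristic functions is needed. Moment formulas are proved for truncated estimators, with $\mathbb EY^2<\infty$ in the case of quantiles. The uniform rate needs a local integrability condition. The almost sure rates and the quantile mean squared error need an effective sample size growing faster than $\log n$.

*Mathematics Subject Classification.* Primary 62G05, 60F05.

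*Key words and phrases.* Deconvolution, conditional quantiles, symmetrization, Bahadur representation.

## 1. Introduction

Consider a pair $(X,Y)$ of real random variables with density $f$. Write $F(y|x)$ for the conditional distribution function of $Y$ given $X=x$, and $q(x)$ for its quantile of order $p\in(0,1)$. We wish to estimate both from $n$ independent copies $(X_j^e,Y_j)$ of $(X^e,Y)$, where

$$X^e=X+\eta \tag{1.1}$$

and the law of the noise $\eta$ is known.

The main result of Ioannides & Matzner-Lober (2003), hereafter IM, describes two estimators of each quantity. It is spread over their Theorems 3.2–3.8, which give bias, variance, mean squared error (MSE), almost sure rates and asymptotic normality. It cannot be proved as printed. The variance constant and the normalisation are wrong, the rates lack a square root, and the moments may be infinite. We prove all seven theorems in corrected form, for both estimators, and give counterexamples to the printed forms. Our remarks concern the 2003 text; we have not consulted the later journal version.

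The argument outlined in IM has several parts. It imports kernel estimates from Fan (1991) and Masry (1991), under conditions on derivatives of characteristic functions. It then computes two variances and a covariance, expands a ratio, and checks Liapunov's condition. Uniform consistency is referred to the literature. The quantile is treated by a Taylor expansion of the estimated distribution function, which may be neither continuous nor monotone.

Here we compare the estimator with a smooth deterministic distribution function $G$, and bound the stochastic errors by the supremum of one weighted empirical process. After symmetrization and sorting, this process is a random walk. A single exponential bound then gives its moments, tails and local oscillations. Only $G$ is differentiated, and no covering argument or pointwise decay estimate for the kernel is used. The tools are classical, and the contribution is this reduction.

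Section 2 defines the estimators and discusses earlier work. Section 3 derives the theorems from one lemma. The Appendix proves the lemma and gives the counterexamples.

## 2. Notations

### 2.1. Nonparametric conditional quantile estimate

For error-free data, Roussas (1969) estimated $F(y|x)$ by smoothing in both variables, while Collomb (1980) smoothed in $x$ alone. Inverting either estimate gives a conditional quantile. Linearising a quantile through the local oscillation of an empirical process is the idea of Bahadur (1966); Ghosh (1971) gave a version in probability.

Bounding weighted empirical distribution functions by symmetrization is also classical; see Marcus & Zinn (1984). We claim no novelty for the maximal inequality below. Recently Pournaderi (2026) combined a ratio identity like (3.3) with bracketing and Bousquet's inequality, for a fixed nonnegative weight function. Our weights are signed and depend on $n$.

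### 2.2. Deconvoluting kernels

Let $K_x,K_y$ be kernels and $h_x,h_y$ bandwidths, and let $\Phi$ denote a characteristic function. The kernel of Stefanski & Carroll (1990) is

$$W(u)=\frac1{2\pi}\int e^{-iut}\,\frac{\Phi_{K_x}(t)}{\Phi_\eta(t/h_x)}\,dt. \tag{2.1}$$

The identity (4.1) below is theirs, and the evaluation of $\int W^2$ by Parseval's formula is standard (Fan, 1991). Fan & Masry (1992) and Fan & Truong (1993) studied mean regression with this kernel. The central limit theorem of Fan and Masry, applied to an indicator response, is the closest antecedent of Theorem 3.8. Huang & Zhou (2020) treat conditional densities, again under derivative conditions.

Fix $x$ and abbreviate $F(y)=F(y|x)$, $q=q(x)$, $h=h_x$. To handle both estimators of IM together, put $b=h_y$ if $i=1$ and $b=0$ if $i=2$. Define

$$w_j=\frac1{nh}W\Big(\frac{x-X_j^e}{h}\Big),\qquad D=\sum_{j=1}^n w_j,\qquad \Psi_n(y)=\int\sum_{j=1}^n w_j\mathbf 1_{\{Y_j\le y-bz\}}K_y(z)\,dz,$$

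$$F_{i,n}(y)=\Psi_n(y)/D,\qquad q_{i,n}=\inf\{y:F_{i,n}(y)\ge p\}. \tag{2.2}$$

If $D=0$, set $F_{i,n}(y)=\mathbf 1_{\{Y_1\le y\}}$. The estimator $F_{2,n}$ is due to Fan et al. (1991).

Since $D$ can be arbitrarily close to zero, moment statements use two truncations:

- $\bar F_{i,n}(y)$ is the point of $[-1,2]$ nearest to $F_{i,n}(y)$;
- $\bar q_{i,n}$ is the point of $[\min_jY_j-1,\ \max_jY_j+1]$ nearest to $q_{i,n}$.

As $q_{2,n}$ is one of the $Y_j$, we always have $\bar q_{2,n}=q_{2,n}$. If $K_y$ has compact support, then also $\bar q_{1,n}=q_{1,n}$ for large $n$.

## 3. Ordinary smooth case

### 3.1. Assumptions

The following are in force throughout.

**Assumption (A)**

(i) $\eta$ is independent of $(X,Y)$.

(ii) The marginal density satisfies $f_X(x)>0$. Both $f_X$ and, for each $y$, the function $F(y|\cdot)$ are twice differentiable at $x$.

(iii) $f$ and its partial derivatives $f^{(1,0)},f^{(2,0)},f^{(0,1)},f^{(0,2)}$ exist and are bounded, and $f^{(1,0)}$ is integrable on $\mathbb R^2$.

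**Assumption (E.OS)** $\Phi_\eta$ has no real zero, and $t^\beta\Phi_\eta(t)\to d_0\in\mathbb C\setminus\{0\}$ as $t\to+\infty$, for some $\beta>0$.

**Assumption (K.OS)**

(i) $K_x$ and $K_y$ are even probability densities with finite second moments $\mu_2(K_x)$ and $\mu_2(K_y)$, and $|t|^\beta\Phi_{K_x}(t)\in L^1\cap L^2$.

(ii) $h_x\to0$, $h_y\to0$ and $N:=nh^{1+2\beta}\to\infty$.

Each of these conditions is assumed in IM or presupposed by their formulas. Put

$$\xi(y)=\mu_2(K_x)\Big(F^{(2,0)}(y|x)+2\frac{f_X'(x)}{f_X(x)}F^{(1,0)}(y|x)\Big),\qquad \omega(y)=\mu_2(K_y)F''(y),$$

$$B(y)=\frac{h^2}2\xi(y)+\frac{b^2}2\omega(y),\qquad \kappa=\frac1{2\pi|d_0|^2}\int|t|^{2\beta}|\Phi_{K_x}(t)|^2dt,$$

$$\sigma^2(y)=\frac{\kappa}{f_X(x)^2}\int\big(\mathbf 1_{\{v\le y\}}-F(y)\big)^2f^e(x,v)\,dv.$$

Here $f^e(u,v)=\mathbb Ef(u-\eta,v)$ is the density of $(X^e,Y)$.

Let $m=\mathbb ED$ and $G=\mathbb E\Psi_n/m$. For an interval $I$ define

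$$A_I(y)=\sum_{j=1}^n\Big(w_j\mathbf 1_{\{Y_j\in I,\,Y_j\le y\}}-\mathbb E\big[w_j\mathbf 1_{\{Y_j\in I,\,Y_j\le y\}}\big]\Big),\qquad M_I=\sup_y|A_I(y)|.$$

We omit the index when $I=\mathbb R$. Below, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$.

**Lemma 3.1.**

(i) *We have $|w_1|\le C/N$ and, for every bounded measurable $g$,*

$$nN\,\mathbb E[w_1^2g(Y_1)]\to\kappa\int g(v)f^e(x,v)\,dv,$$

*where the limit is finite.*

(ii) *We have $m\to f_X(x)$. The function $G$ is a $C^1$ distribution function, $G'\to F'$ uniformly, and for each $y$*

$$G(y)=F(y)+B(y)+o(h^2+b^2).$$

*Moreover $\sup_y|G(y)-F(y)|=O(h^2+b^2)$ provided that*

$$\int|f^{(2,0)}(u,v)|\,dv\ \text{ is bounded for } u \text{ near } x. \tag{U}$$

(iii) *For every interval $I$ and $0\le\lambda\le cN$,*

$$\mathbb Ee^{\lambda M_I}\le4\exp\big(4\lambda^2n\,\mathbb E[w_1^2\mathbf 1_{\{Y_1\in I\}}]\big).$$

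The theorems are numbered as in IM. Each holds for $i=1,2$, and $y$ is any fixed real number.

**Theorem 3.2** (Asymptotic bias)**.**

$$\mathbb E\bar F_{i,n}(y)-F(y)=B(y)+o(h^2+b^2)+O(1/N).$$

**Theorem 3.3** (Asymptotic variance)**.**

$$\operatorname{Var}\bar F_{i,n}(y)=\sigma^2(y)/N+o(1/N).$$

**Theorem 3.4** (Asymptotic MSE)**.**

$$\mathbb E\big(\bar F_{i,n}(y)-F(y)\big)^2=B(y)^2+\sigma^2(y)/N+o(h^4+b^4+1/N).$$

For the quantiles, write $\gamma=F'(q)$ for the conditional density at $q$.

**Theorem 3.5.** *If $\gamma>0$, $\mathbb EY^2<\infty$ and $N/\log n\to\infty$, then*

$$\mathbb E(\bar q_{i,n}-q)^2=\frac{B(q)^2+\sigma^2(q)/N}{\gamma^2}+o(h^4+b^4+1/N).$$

**Theorem 3.6.** *If (U) holds and $N/\log n\to\infty$, then*

$$\sup_{y\in\mathbb R}|F_{i,n}(y)-F(y)|=O\Big(\sqrt{\tfrac{\log n}{N}}+h^2+b^2\Big)\quad a.s.$$

**Theorem 3.7.** *If $\gamma>0$ and $N/\log n\to\infty$, then*

$$|q_{i,n}-q|=O\Big(\sqrt{\tfrac{\log n}{N}}+h^2+b^2\Big)\quad a.s.$$

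**Theorem 3.8.** *In distribution,*

$$\sqrt N\big(F_{i,n}(y)-\mathbb E\bar F_{i,n}(y)\big)\to\mathcal N(0,\sigma^2(y)).$$

*If $N(h^4+b^4)$ is bounded, the centring can be replaced by $F(y)+B(y)$. If in addition $\gamma>0$, then*

$$\sqrt N\big(q_{i,n}-q+B(q)/\gamma\big)\to\mathcal N\big(0,\sigma^2(q)/\gamma^2\big).$$

**Comments.** The bandwidth conditions in Theorem 3.8 of IM imply that $N(h^4+b^4)$ is bounded. The condition $N/\log n\to\infty$ is not stated in IM, but their almost sure bounds do not tend to zero without it. We also assume it in Theorem 3.5. It holds whenever $h\asymp n^{-a}$ and $N\to\infty$. The Appendix shows that (U), the moment condition and the two truncations cannot simply be omitted. Expanding $B^2$ also corrects numerical factors in the MSE formulas of IM.

**Proof of Theorems 3.2–3.8.**

*Step 1: three choices of $\lambda$.* By Lemma 3.1(i), $n\mathbb Ew_1^2\le C/N$. In part (iii), take first $\lambda=\sqrt N$. Then take $\lambda=cNt$ with $c$ small, and apply Markov's inequality. For $k\le4$, all $I$ and $0\le t\le1$, this gives

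$$\mathbb EM_I^k\le CN^{-k/2},\qquad \mathbb P(M>t)\le4e^{-cNt^2}. \tag{3.1}$$

Now let the intervals $I_n$ shrink to a point. Comparison with small fixed intervals in (i) shows that $nN\,\mathbb E[w_1^2\mathbf 1_{\{Y_1\in I_n\}}]\to0$. Taking $\lambda=s\sqrt N$ and using $z^2\le2e^{sz}/s^2$ for $z\geq 0$, we get $\limsup N\,\mathbb EM_{I_n}^2\le8/s^2$ for every $s>0$. Hence

$$N\,\mathbb EM_{I_n}^2\to0. \tag{3.2}$$

*Step 2: the ratio.* Since $D=m+A(\infty)$, when $D\ne0$ we have the identity

$$F_{i,n}-G=\frac mD\,L,\qquad L(y):=\frac1m\Big(\int A(y-bz)K_y(z)\,dz-G(y)A(\infty)\Big). \tag{3.3}$$

Here $\mathbb EL=0$ and $|L|\le2M/m$.

Fix $0<c_0\le\min(1,f_X(x)/5)$ and let $\mathcal E=\{M\le c_0\}$. By (3.1), $\mathbb P(\mathcal E)\to1$. On $\mathcal E$ we have $M\le m/4$, so

$$\sup_y|F_{i,n}(y)-G(y)|\le\frac{8M}{3m}\le\frac23. \tag{3.4}$$

In particular $\bar F_{i,n}=F_{i,n}$ on $\mathcal E$. On the whole sample space,

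$$\sup_y|\bar F_{i,n}(y)-G(y)-L(y)|\le CM^2. \tag{3.5}$$

Indeed, on $\mathcal E$ the difference equals $-L(y)A(\infty)/D$. Off $\mathcal E$ its modulus is at most $2+2M/m$, and $M>c_0$.

Taking expectations in (3.5) gives $\mathbb E\bar F_{i,n}=G+O(1/N)$. With Lemma 3.1(ii), this proves Theorem 3.2.

If $N/\log n\to\infty$, then (3.1) and the Borel–Cantelli lemma give $M=O(\sqrt{\log n/N})$ almost surely. Theorem 3.6 follows from (3.4) and Lemma 3.1(ii).

*Step 3: the linear term.* Put

$$S(y)=\frac{A(y)-F(y)A(\infty)}{f_X(x)}=\sum_{j=1}^n(\zeta_j-\mathbb E\zeta_j),\qquad \zeta_j=\frac{w_j(\mathbf 1_{\{Y_j\le y\}}-F(y))}{f_X(x)}.$$

Lemma 3.1(i) gives $nN\mathbb E\zeta_1^2\to\sigma^2(y)$. Part (ii) with $b=0$ gives $n\mathbb E\zeta_1=O(1)$. As $N/n\to0$, it follows that $N\operatorname{Var}S(y)\to\sigma^2(y)$. The summands of $\sqrt NS(y)$ are bounded by $C/\sqrt N$, so Lindeberg's condition is automatic and $\sqrt NS(y)\to\mathcal N(0,\sigma^2(y))$.

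Let $0\le\delta_n\to0$, and let $I(z)$ be the closed interval with centre $y$ and radius $\delta_n+b|z|$. For $|v-y|\le\delta_n$ we have $|A(v-bz)-A(y)|\le2M_{I(z)}$. Also $G(v)\to F(y)$ uniformly in such $v$. Therefore

$$\sup_{|v-y|\le\delta_n}|L(v)-S(y)|\le C\int M_{I(z)}K_y(z)\,dz+o(1)M.$$

By (3.1) and (3.2), $\sqrt N\|M_{I(z)}\|_2$ is uniformly bounded and tends to zero for each $z$. Minkowski's inequality, dominated convergence and (3.5) yield

$$\Big\|\sup_{|v-y|\le\delta_n}\big|\bar F_{i,n}(v)-G(v)-S(y)\big|\Big\|_2=o(N^{-1/2}). \tag{3.6}$$

The case $\delta_n=0$, together with Step 2, proves Theorems 3.3 and 3.4 and the assertions of Theorem 3.8 about $F_{i,n}$.

*Step 4: inversion.* Assume $\gamma>0$ and write $q_n=q_{i,n}$. The function $F_{i,n}$ is right-continuous, with left limits, and tends to $0$ and $1$ at $-\infty$ and $+\infty$. So, even without monotonicity,

$$F_{i,n}(q_n-)\le p\le F_{i,n}(q_n). \tag{3.7}$$

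Since $G$ is continuous, (3.4) gives $|G(q_n)-p|\le CM$ on $\mathcal E$. By Lemma 3.1(ii), $G(q)=p+O(h^2+b^2)$, and $G'\ge\gamma/2$ on $[q-\tau,q+\tau]$ for some fixed $\tau\in(0,\frac12]$. As $G$ is nondecreasing,

$$\min(|q_n-q|,\tau)\le C(M+h^2+b^2)\quad\text{on }\mathcal E,$$

with $C$ independent of $c_0$. Choosing $c_0$ small enough, we obtain

$$|q_n-q|\le C(M+h^2+b^2)<\tau\quad\text{on }\mathcal E. \tag{3.8}$$

With the almost sure bound on $M$, this proves Theorem 3.7.

Put $r=N^{-1/2}+h^2+b^2$. Then $q_n-q=O_P(r)$ by (3.8). Apply (3.6) with $y=q$ and $\delta_n=\sqrt r$. It turns (3.7) into

$$G(q_n)=p-S(q)+o_P(r).$$

On the other hand, the mean value theorem for $G$ gives $G(q_n)=p+B(q)+\gamma(q_n-q)+o_P(r)$. Thus

$$q_n-q=-\frac{B(q)+S(q)}\gamma+o_P(r), \tag{3.9}$$

which completes Theorem 3.8.

*Step 5: the MSE of the quantile.* Consider

$$R=(q_n-q)\mathbf 1_{\mathcal E}+\frac{B(q)+S(q)}{\gamma}.$$

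By (3.9), $R/r\to0$ in probability. By (3.8) and (3.1), $R/r$ is bounded in $L^4$. It therefore tends to zero in $L^2$. Since $\mathbb ES(q)=0$,

$$\mathbb E[(q_n-q)^2\mathbf 1_{\mathcal E}]=\frac{B(q)^2+\sigma^2(q)/N}{\gamma^2}+o(r^2).$$

On $\mathcal E$ we have $\bar q_{i,n}=q_n$, because $q_{2,n}$ is one of the $Y_j$ and $|q_{1,n}-q_{2,n}|<1$ by (3.8).

It remains to bound the contribution of $\mathcal E^c$. Let $M^{(j)}$ be $M$ recomputed after replacing observation $j$ by an independent copy. It has the law of $M$, is independent of $Y_j$, and differs from $M$ by at most $C/N$. Hence

$$\mathbb E[(\bar q_{i,n}-q)^2\mathbf 1_{\mathcal E^c}]\le\sum_{j=1}^n\mathbb E\big[(|Y_j-q|+1)^2\mathbf 1_{\{M^{(j)}>c_0/2\}}\big]\le Cne^{-cN}.$$

This is $o(1/N)$ when $N/\log n\to\infty$, and Theorem 3.5 follows. ∎

## 4. Appendix

### Proof of Lemma 3.1

**i)** For almost every $v$, the function $f(\cdot,v)$ is integrable and Lipschitz, so

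$$\sup_uf(u,v)\le\int|f^{(1,0)}(u,v)|\,du.$$

The right side is integrable in $v$. Thus $f_X$ is bounded, and by dominated convergence $H(u)=\int g(v)f^e(u,v)\,dv$ is bounded and continuous.

Since $\Phi_\eta$ is continuous and $\Phi_\eta(-t)=\overline{\Phi_\eta(t)}$, (E.OS) gives $|\Phi_\eta(t)|^{-1}\le C(1+|t|)^\beta$. The function $h^\beta\Phi_{K_x}(t)/\Phi_\eta(t/h)$ is therefore dominated by $C(1+|t|)^\beta|\Phi_{K_x}(t)|\in L^1\cap L^2$. It converges pointwise to a function of modulus $|t|^\beta|\Phi_{K_x}(t)|/|d_0|$.

The $L^1$ domination shows that the real function $V_h=h^\beta W$ is uniformly bounded, whence $|w_1|\le Ch^\beta/N\le C/N$. The $L^2$ domination and Plancherel's theorem show that $V_h\to V$ in $L^2$, where $\int V^2=\kappa$. Hence $V_h^2\to V^2$ in $L^1$, and

$$nN\,\mathbb E[w_1^2g(Y_1)]=\int V_h(s)^2H(x-hs)\,ds\to\kappa H(x).$$

**ii)** Averaging over $\eta$ cancels the denominator in (2.1). By Fubini's theorem and Fourier inversion,

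$$\mathbb E\Big[W\Big(\frac{x-X^e}h\Big)\Bigm|X,Y\Big]=K_x\Big(\frac{x-X}h\Big). \tag{4.1}$$

Let $U$ and $Z$ be independent, with densities $K_x$ and $K_y$. Then $m=\mathbb Ef_X(x-hU)$, and $G$ is the distribution function with the continuous density $m^{-1}\mathbb Ef(x-hU,y-bZ)$.

Suppose $\varphi$ is bounded and twice differentiable at $a$. The quotient $(\varphi(a+t)+\varphi(a-t)-2\varphi(a))/t^2$ is then bounded, and tends to $\varphi''(a)$ as $t\to0$. By symmetry and dominated convergence,

$$\mathbb E\varphi(a-hU)-\varphi(a)=\tfrac12h^2\mu_2(K_x)\varphi''(a)+o(h^2). \tag{4.2}$$

The left side is $O(h^2)$ uniformly over any family whose quotients are uniformly bounded. The same holds with $bZ$ in place of $hU$. In particular, $m=f_X(x)+O(h^2)$.

Let $\Delta$ denote $G-F$ in the case $b=0$. As $f$ and $f^{(2,0)}$ are bounded, $\sup|\Delta'|=O(h^2)$. Furthermore $m\Delta(y)=\mathbb E\varphi_y(x-hU)$, where

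$$\varphi_y(u)=\int_{-\infty}^yf(u,v)\,dv-F(y)f_X(u).$$

Near $x$ this equals $f_X(u)(F(y|u)-F(y|x))$, so (4.2) gives $\Delta(y)=h^2\xi(y)/2+o(h^2)$. For general $b$,

$$G(y)-F(y)=\mathbb E\Delta(y-bZ)+\big(\mathbb EF(y-bZ)-F(y)\big). \tag{4.3}$$

The first term is $\Delta(y)+O(h^2b)$, and the second is $b^2\omega(y)/2+o(b^2)$. Differentiating (4.3) and using that $F'$ is Lipschitz shows that $G'\to F'$ uniformly.

Finally, assume (U). The second difference of $u\mapsto\int_{-\infty}^yf(u,v)\,dv$ at $x$, with step $t>0$, equals

$$\int_{-t}^t(t-|s|)\int_{-\infty}^yf^{(2,0)}(x+s,v)\,dv\,ds.$$

Its modulus is at most $Ct^2$ uniformly in $y$. For small $t$ this follows from (U), and for other $t$ from the boundedness of $f_X$. Hence $\sup|\Delta|=O(h^2)$. Since $F''$ is bounded, (4.3) gives the uniform estimate.

**iii)** Let $s_1,\dots,s_n$ be independent fair signs, independent of the data. We use two elementary facts (van der Vaart & Wellner, 1996, Lemma 2.3.1 and Proposition A.1.2).

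- *Symmetrization.* For i.i.d. $T_j$, a countable uniformly bounded class of measurable functions $g$, and $\lambda\ge0$,
$$\mathbb E\exp\Big(\lambda\sup_g\Big|\sum_j\big(g(T_j)-\mathbb Eg(T_j)\big)\Big|\Big)\le\mathbb E\exp\Big(2\lambda\sup_g\Big|\sum_js_jg(T_j)\Big|\Big).$$
- *Lévy's inequality.* For real numbers $a_j$ and $t>0$,
$$\mathbb P\Big(\max_{k\le n}\Big|\sum_{j\le k}s_ja_j\Big|>t\Big)\le2\,\mathbb P\Big(\Big|\sum_{j\le n}s_ja_j\Big|>t\Big).$$

Take $a_j=w_j\mathbf 1_{\{Y_j\in I\}}$. By right-continuity, the supremum defining $M_I$ may be restricted to rational $y$. Symmetrize, condition on the data, and sort the $Y_j$. Each sum $\sum_js_ja_j\mathbf 1_{\{Y_j\le y\}}$ is then a partial sum, so Lévy's inequality gives

$$\mathbb Ee^{\lambda M_I}\le2\,\mathbb Ee^{2\lambda|\sum_js_ja_j|}\le4\big(\mathbb E\cosh(2\lambda a_1)\big)^n.$$

By (i), $2\lambda|a_1|\le1$ when $\lambda\le cN$ and $c$ is small. The bound $\cosh u\le1+u^2$ for $|u|\le1$ finishes the proof. ∎

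### Counterexamples to the printed statements

These examples are not used in the proof. Take $x=0$, $X$ standard normal, and Laplace noise with $\Phi_\eta(t)=(1+t^2)^{-1}$. Then $\beta=2$, $d_0=1$ and $W=K_x-h^{-2}K_x''$. Unless stated otherwise, both kernels are standard normal densities, and $Y$ is standard normal and independent of $(X,\eta)$. All the examples satisfy the assumptions of IM, with the limits in their (E.OS) read as $t\to+\infty$.

**a) The variance.** IM print $F(1-F)\mu_0(K_x^2)/f_X(x)$ in place of $\sigma^2$. In the present model,

$$\sigma^2=\frac{\kappa F(1-F)f_{X^e}(0)}{f_X(0)^2},\qquad \kappa=\frac34\int K_x^2,\qquad 0<f_{X^e}(0)<f_X(0).$$

Their constant is thus too large, whether $\mu_0(K_x^2)$ means $\int K_x^2$ or $\kappa$.

**b) The normalisation and the rates.** The printed factor $\sqrt{nh^{1+\beta}}$ equals $\sqrt N/h$. By Theorem 3.8, the sequence it normalises is not tight. Next take $h_x=h_y=n^{-1/6}$, so that $N=n^{1/6}$. The printed almost sure bound $O(\log n/N+h^2)$ is then $o(N^{-1/2})$. This contradicts the nondegenerate normal limits of both $F_{i,n}$ and $q_{i,n}$.

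**c) Truncation of $F_{i,n}$.** Let $n\ge2$. On the event $\{Y_1\le y<\min_{j\ge2}Y_j\}$, which is independent of the weights, $F_{2,n}(y)=w_1/(w_1+T)$ with $T=\sum_{j\ge2}w_j$. In its tails $W$ is negative and tends to zero. Hence, with positive probability, $-T$ is a positive value attained by $w_1$. Given such a $T$, the denominator is a Lipschitz function of $X_1^e$ that vanishes at a point where the numerator does not. Since $X_1^e$ has a positive continuous density, $\mathbb E|F_{2,n}(y)|=\infty$.

**d) The moment condition.** The event $\{\sum_{j\ge2}|w_j|<\frac12\min(p,1-p)\,w_1\}$ has positive probability and is independent of $Y_1$. On it, $q_{2,n}=Y_1$. So if $Y$ is Cauchy, the MSE of $q_{2,n}$ is infinite.

**e) Truncation of $q_{1,n}$.** Take $K_y(z)=\frac32(1+|z|)^{-4}$. Take $K_x$ smooth, compactly supported and equal to a constant $a>0$ near $0$. The minimum of $W$ is continuous in $h$ and equals $-h^{-2}\max K_x''+O(1)$. We may therefore choose $h\sim n^{-1/9}$ so that $\min W=-ka$ for a positive integer $k<n$. Let $u_0$ be the largest minimiser of $W$.

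Consider the following event, which has positive probability and is independent of $X_1^e$: $Y_1\in[2,3]$, exactly $k$ other observations have $W=a$ and response in $[0,1]$, and the rest have $W=0$. If $u=-X_1^e/h$ is slightly larger than $u_0$, then $0<nhD\le C_n(u-u_0)^2$. It follows that

$$F_{1,n}(y)\ge c_n|y|^{-4}(u-u_0)^{-2}\qquad(y\le-1).$$

Hence $q_{1,n}^2\ge c_n'/(u-u_0)$, and $\mathbb Eq_{1,n}^2=\infty$ although $Y$ is normal.

**f) Condition (U).** Choose smooth functions $\chi,\psi$ with values in $[0,1]$, supported in $[-1,1]$ and $(1,2)$ respectively, with $\chi(0)=\psi(3/2)=1$. Start with $Y$ Cauchy, and add to $f(u,v)$ the locally finite sum

$$\varepsilon\sum_{k\ge1}16^{-k}\chi(4^ku)\,\psi'(2^{-k}v).$$

For small $\varepsilon>0$ the result is a density with the same marginal $f_X$. Its derivatives up to order two are bounded and integrable on $\mathbb R^2$, and each $F(y|\cdot)$ is smooth.

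Take $i=2$ and $h=n^{-1/9}$, and choose $k$ with $1\le4^kh<4$. At $y=\frac32\,2^k$,

$$m\big(F(y)-G(y)\big)=\varepsilon\,8^{-k}\Big(\frac m{f_X(0)}-\mathbb E\chi(4^khU)\Big)\ge ch^{3/2}.$$

By Step 2, $\sup|F_{2,n}-G|=O(h^2\sqrt{\log n})$ almost surely. So without (U), both the printed and the corrected rate in Theorem 3.6 fail.
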